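# Buying Data without Punishing Honest Sellers: Sharp Limits of Statistical Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Wainwright and Bates (2026) buy data of private cost and quality by running a second-score auction and voiding the contract when the data fail a test. With about $N$ samples, they bound the extra regret, and the chance that a compliant seller goes unpaid, by $O(\sqrt{\log N/N})$. We study how far these two guarantees can be improved together. Our setting has Gaussian data, a fixed number of sellers with bounded types, nonnegative payments, and sample sizes chosen before any data are seen.

Suppose an honest seller may lose money with probability at most $\lambda$. If $\log(1/\lambda)=o(N)$ and $\log N/(2\log(1/\lambda))\to\alpha^2<1$, we prove that the minimax extra regret of truthful mechanisms is

$$
\left(\frac{4(1-\alpha)(2+6\alpha+7\alpha^2)}{15(1+\alpha)^2}+o(1)\right)\sqrt{\frac{\log(1/\lambda)}{N}} .
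$$

The lower bound extends to approximate incentives. The upper bound uses random audits of several sizes and a small participation fee.

For deterministic auctions that pay only the winner and have at least three sellers, we find an abrupt transition. When $\lambda\ge 2/\sqrt{N\log N}$, unknown quality costs only a rounding error. When $\lambda=o(1/\sqrt{N\log N})$, no such truthful auction has asymptotically better worst-case regret than one that ignores quality.

## 1 Introduction

A buyer of data can check a seller's claim about its quality only by examining the data. Any such check makes mistakes, and when the sanction is nonpayment, some of them fall on sellers who told the truth. A provider that has already run a survey or an experiment may be unable to absorb that loss. The frequency with which honest sellers lose money is therefore a basic feature of a procurement rule.

Hu, Wainwright and Bates (2026), henceforth HWB, give a model in which to study it. Their auction ranks sellers by price per unit of Fisher information, pays according to the second-best score, and withholds payment when the delivered sample looks too noisy. Under a sub-Gaussian test, they bound three quantities by $O(\sqrt{\log N/N})$:

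- a seller's normalized gain from deviating from a prescribed near-truthful report;
- the probability that this report fails the test;
- the buyer's regret beyond that of the known-quality auction.

They give no lower bounds. This leads to our question: *What must a buyer give up in order to promise that honest sellers will almost never lose money?*

### 1.1 Our contributions

We work in the Gaussian location model. As in HWB, payments are nonnegative and sample sizes are set before delivery. We call the probability that an honest seller loses money the *seller risk*, and bound it by $\lambda$.

First, we prove a lower bound for every such mechanism with a fixed number of sellers (Theorem 1). It allows randomization, split awards, payments to losers and approximate incentives. For $\lambda=N^{-b}$ with $b>1/2$, the extra regret and the incentive error cannot both be $o(\sqrt{\log N/N})$. At these levels of risk, the rate of HWB cannot be improved.

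Second, we construct an exactly truthful mechanism that matches the lower bound, including its constant (Theorem 2). It occasionally enlarges the order, and each enlarged size deters lies of a particular magnitude. When $\log N\ll\log(1/\lambda)\ll N$, the constant is $8/15$.

Third, we study deterministic auctions that pay only the winner, which is the format of HWB. With at least three sellers, their optimal extra regret jumps from at most $N^{-2}$ to that of a price-only auction as $\lambda$ falls through the scale $1/\sqrt{N\log N}$ (Theorem 3). When $\lambda=0$ and there are many sellers, randomization and payments to losers do not prevent this collapse (Proposition 4).

### 1.2 Related work

The closest work is HWB, from which we take the model, the score and the benchmark. Their argument, run with a wider quality buffer, gives an upper bound of order $\sqrt{\log(1/\lambda)/N}$ with approximate incentives in the range we study. Theorem 2 adds exact truthfulness and the optimal constant. Our tariff is a Vickrey–Clarke–Groves payment, as in second-score auctions (Vickrey, 1961; Che, 1993). Implementing it through tangent lines is the standard device of proper scoring rules (Gneiting and Raftery, 2007).

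Riordan and Sappington (1988) showed that an ex post signal can remove information rents, and Demougin and Garvie (1991) studied how limited liability obstructs this. Random auditing is classical (Border and Sobel, 1987; Mookherjee and Png, 1989). Ball and Kattwinkel (2025) develop a general theory of noisy tests. In our problem the purchased good is also the evidence, so a more accurate audit distorts the quantity bought.

Caragiannis et al. (2012) showed that verification which misses small lies can be useless. The proof of Theorem 3(b) adapts the idea of chaining small lies to a statistical test. Meir, Wagner and Ben-Porat (2026) require that truthful agents never be punished, but under noisy verification they impose this only in expectation.

For moral hazard, Frick, Iijima and Ishii (2023) and Liu et al. (2025) derive rates of convergence to the first best. The latter obtain $1/\sqrt{n\log n}$ for binary contracts, and the same kind of tail calculation underlies Theorem 3(a). Ramdas (2026) elicits Gaussian parameters with nonnegative payments at a fixed sample size. Ananthakrishnan, Fallah and Jordan (2026) let data sellers signal quality through free samples. We know of no earlier lower bound relating the buyer's regret to seller risk in data procurement.

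## 2 Problem set-up

### 2.1 Statistical Goal

The buyer wants to estimate $\theta\in\mathbb R$. There are $M\ge2$ sellers. Seller $i$ produces independent $\mathcal N(\theta,V_i)$ samples at cost $c_i$ each, independently of the other sellers, and cannot alter them. The private type $(c_i,V_i)$ lies in

$$\mathcal T=[\underline c,\bar c]\times[\underline V,\bar V],\qquad 0<\underline c<\bar c<\infty,\quad 0<\underline V<\bar V<\infty .$$

Write $H=\bar V/\underline V$, $\underline s=\underline c\,\underline V$ and $\bar s=\bar c\,\bar V$. If seller $i$ supplies $n_i$ samples and is paid $w_i$, then that seller's utility is $w_i-c_in_i$, and the buyer's loss is

$$\mathcal L=\frac{\beta}{\sum_i n_i/V_i}+\sum_i w_i .$$

With a single supplier this is the parametric loss of HWB. The score of seller $i$ is $s_i=c_iV_i$. Their known-quality auction has loss $2\sqrt{\beta s_{(2)}}$, where $s_{(2)}$ is the second-lowest score.

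The efficient order from type $(c,V)$ is $\sqrt{\beta V/c}$. We index the problem by its smallest value,

$$N=\sqrt{\beta\underline V/\bar c},$$

which is a constant multiple of the sample-size bound used by HWB. Limits are taken as $N\to\infty$ with $\mathcal T$ and $M$ fixed.

### 2.2 Buyer-Seller Interaction

A *mechanism* collects reports $(\tilde c_i,\tilde V_i)\in\mathcal T$ and chooses integers $n_1,\dots,n_M\ge0$, possibly at random. It then observes the data and makes payments $w_i\ge0$. These may be any measurable functions of the reports, the data and the buyer's randomness. The properties below must hold for every $\theta$.

- The mechanism is *truthful* if, whatever the others' types and reports, the true report maximizes a seller's expected utility and makes it nonnegative.
- It is *$\epsilon$-truthful* if, when the others report truthfully, the true report has nonnegative expected utility and is within $\epsilon\sqrt\beta$ of optimal.
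- It has *seller risk at most $\lambda$* if $\mathbb P[w_i<c_in_i]\le\lambda$ for every seller at every truthfully reported profile.

Its *extra regret* is

$$R=\sup_{\mathcal T^M}\ \frac{\mathbb E[\mathcal L]}{2\sqrt{\beta s_{(2)}}}-1,$$

evaluated under truthful reports. Let $R^*(\lambda)$ be the infimum of $R$ over truthful mechanisms with seller risk at most $\lambda$.

To place HWB in this framework, let the buyer apply their near-truthful shift to each report. On an interior rectangle of types, and ignoring rounding, their results bound each of $\epsilon$, $\lambda$ and $R$ by $O(\sqrt{\log N/N})$.

## 3 Main Results

Section 3.1 gives the lower bound and Section 3.2 attains it. Section 3.3 identifies two settings in which verification loses its worst-case value.

### 3.1 A Lower Bound for All Mechanisms

Write $L=\log(1/\lambda)$. The following condition covers $\lambda=N^{-b}$ with $b>1/2$, as well as risks that decay faster than any polynomial but subexponentially.

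**Assumption 1.** $L=o(N)$, and $\log N/(2L)\to\alpha^2$ for some $\alpha\in[0,1)$.

Define

$$
\delta=2\sqrt{\frac LN},\qquad a(t)=\frac{1-\alpha^2}{t^2},\qquad
\Psi(\alpha)=\int_0^{1-\alpha}\Big(1-\frac1{a(t)}\Big)^2dt=\frac{4(1-\alpha)(2+6\alpha+7\alpha^2)}{15(1+\alpha)^2}.
$$

**Theorem 1.** *Under Assumption 1, every sequence of $\epsilon$-truthful mechanisms with seller risk at most $\lambda$ satisfies*

$$R+\frac{M\epsilon}{2\sqrt{\bar c\,\underline V}}\ \ge\ \big(\Psi(\alpha)-o(1)\big)\sqrt{\frac{\log(1/\lambda)}{N}} .$$

The proof is in Appendix A.1.

The integral has an informal explanation. A seller who understates variance by a fraction $t\delta$ can gain about that fraction of the contract's value, so a comparable amount must be at stake. On an order of ordinary size, a test that respects the risk bound catches this lie often enough only if $t>1-\alpha$. A smaller lie must be caught on a rare order enlarged by the factor $a(t)$. Each unit of spending moved to such orders adds $(1-1/a(t))^2$ to the loss. Adding these costs over all sizes of lie gives $\Psi(\alpha)$.

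**Remark 1.** For each $N$, the proof uses a single product prior. It needs only interim incentive and participation constraints, and only the average risk and regret under that prior. The bound therefore also applies to approximate Bayesian equilibria, even if the buyer knows the prior.

### 3.2 Second-Score Mechanism with Random Audits

Given a competing score $r$, let $x_r=\sqrt{\beta/r}$ and price $x$ units of information by

$$
T_r(x)=\begin{cases} rx, & 0\le x\le x_r,\\ 2\sqrt{\beta r}-\beta/x, & x\ge x_r.\end{cases}
$$

The information actually delivered is unobserved, so we implement this tariff through tests. A *test with threshold $\kappa$* fires when an unbiased sample variance exceeds $\kappa$ times the reported variance.

A *verification scheme* for a nominal order $n$ specifies a random order size $\nu$ with mean $n$, a *rejection* test, and a *warning* test with stake $u\ge0$. Its deduction is

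$$D=\frac\nu n\,\mathbf 1\{\text{rejection}\}+u\,\mathbf 1\{\text{warning}\}.$$

Let $G(y)$ be the mean of $D$ when the true variance is $y$ times the reported one.

> **Mechanism 1. Second-Score Mechanism with Calibrated Verification.**
>
> 1. **Bidding.** Each seller reports $(\tilde c_i,\tilde V_i)$.
> 2. **Selection.** The lowest reported score wins, with a fixed rule for ties. Let $(\tilde c,\tilde V)$ be the winning report and $r$ the second-lowest score.
> 3. **Nominal quantity.** Put $n^*=\sqrt{\beta\tilde V/\tilde c}$. Choose $n\in\{\lfloor n^*\rfloor,\lceil n^*\rceil\}$ to maximize $T_r(n/\tilde V)-\tilde cn$. Put $x=n/\tilde V$ and $\gamma=xT_r'(x)/T_r(x)$.
> 4. **Verification.** Run a verification scheme for $n$ with $G'(1)=\gamma$, ordering $\nu$ samples from the winner.
> 5. **Payment.** Every seller receives a fixed fee $\varphi$. The winner's payment is $\varphi+T_r(x)\big(\nu/n-D+G(1)\big)$.

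**The audit ladder.** Fix an integer $J\ge2$ and $\eta\in(0,1/2]$, with $\eta<\alpha$ if $\alpha>0$. Put

$$\delta_n=2\sqrt{L/n},\qquad t_j=\frac{j(1-\alpha)}J,\qquad \mu=(1+2\eta)t_1\delta_n,\qquad \varphi=\frac{12\,\delta\sqrt{\beta\bar s}}{J}.$$

The scheme has three parts.

- *Audits.* For $j=1,\dots,J-1$, order $m_j=\lceil a(t_j)n\rceil$ samples with probability $\mu n/m_j$. Test the whole sample for rejection at threshold $\kappa_j=1+(1+\eta)t_j\delta_n$.
- *Regular order.* Otherwise, order the amount that makes $\mathbb E\nu=n$, rounded at random to an adjacent integer without changing its mean. This amount is $n(1+O(\delta))$. Test the whole sample for rejection at threshold $\kappa_J=1+(1+\eta(1-\alpha))\delta_n$.
- *Warning.* Set $u=2\mu$. Test the first $\lfloor n/2\rfloor$ samples at the threshold $\kappa_*>1$ for which $G'(1)=\gamma$.

The fee covers the warning stake, so a warning never causes an honest seller to lose money. This permits a strict warning test, which deters the smallest lies.

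**Theorem 2.** *Under Assumption 1, for every $\zeta>0$ there are $J$ and $\eta$ such that, for all large $N$, Mechanism 1 with the audit ladder is well defined and truthful, has seller risk at most $\lambda$, always orders $O(N)$ samples, and satisfies $R\le(\Psi(\alpha)+\zeta)\sqrt{L/N}$. Consequently,*

$$R^*(\lambda)=\big(\Psi(\alpha)+o(1)\big)\sqrt{\frac{\log(1/\lambda)}N}.$$

The proof is in Appendix A.2.

### 3.3 When Verification Loses Its Value

Call a mechanism a *plain auction* if it picks one winner and a sample size as deterministic functions of the reports, and pays nothing to the losers. The winner's payment may depend on the data in any way.

One example is the *price-only auction*. It ignores quality and buys $\big\lceil\sqrt{\beta\bar V/c_{(2)}}\big\rceil$ samples from the cheapest seller at the second-lowest reported cost $c_{(2)}$. It is truthful, has zero seller risk, and satisfies

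$$R\le\sqrt H-1+\frac1{2N}.\tag{1}$$

Let $R^*_{\rm plain}(\lambda)$ be the analogue of $R^*(\lambda)$ for plain auctions.

**Theorem 3.**

*(a) If $\lambda\ge2/\sqrt{N\log N}$, then $R^*_{\rm plain}(\lambda)\le N^{-2}$ for all large $N$.*

*(b) If $M\ge3$ and $\lambda=o(1/\sqrt{N\log N})$, then $R^*_{\rm plain}(\lambda)\to\sqrt H-1$.*

The proof, together with that of (1), is in Appendix A.3.

Part (a) locates the threshold. To understand part (b), suppose that some type wins. If the test is very lenient, a slightly noisier and barely cheaper type profits from imitating it. That type must then also win, since losers earn nothing. Repeating this step carries the winning region from the best quality to the worst.

With no seller risk at all, the collapse extends to every mechanism in a large market.

**Proposition 4.** *Suppose $M\ge3$ and $1-M^{-1/2}\ge\max\{\underline c/\bar c,\,1/H\}$. Then, for every $\beta>0$,*

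$$\sqrt H-1-\frac{4H^2}{\sqrt M}\ \le\ R^*(0)\ \le\ \sqrt H-1+\frac1{2N}.$$

The proof is in Appendix A.4. By contrast, HWB show that exact observation of quality gives zero risk and zero extra regret. Thus, at zero risk, increasingly accurate verification does not approach exact verification.

## 4 Numerical values

For $\lambda=N^{-b}$ with $b>1/2$, we have $\alpha=1/\sqrt{2b}$. Theorem 2 then gives $R^*(\lambda)\sim\sqrt b\,\Psi(\alpha)\sqrt{\log N/N}$. The table evaluates these asymptotic constants.

| Seller risk $\lambda$ | $N^{-3/4}$ | $N^{-1}$ | $N^{-2}$ | $N^{-8}$ |
|---|---|---|---|---|
| $\Psi(\alpha)$ | 0.172 | 0.261 | 0.400 | 0.504 |
| Coefficient of $\sqrt{\log N/N}$ | 0.149 | 0.261 | 0.566 | 1.426 |

The coefficient vanishes as $b\downarrow1/2$, in agreement with Theorem 3(a).

## 5 Discussion

How far the guarantees of HWB can be improved depends on the protection offered to sellers. At the risk level they guarantee, a plain auction can reduce the extra regret to a rounding error. At risk $N^{-b}$ with $b>1/2$, their rate is optimal. With three or more sellers, attaining it with exact incentives then requires leaving the plain format.

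Our lower bounds use the assumption that quantities are fixed before the data arrive. They do not cover a buyer who can stop early or order a retest after a suspicious batch. We have also not determined the behavior of plain auctions throughout the window $\lambda\asymp1/\sqrt{N\log N}$, or the exact rate for general mechanisms at risks $N^{-1/2-o(1)}$ below that window.

## A Proof of Theorems and Propositions

Assumption 1 implies

$$L\to\infty,\qquad\delta\to0,\qquad\delta=e^{-(\alpha^2+o(1))L},\qquad\lambda\sqrt N\to0.\tag{2}$$

In the lower bounds we write $r_0=\bar c\,\underline V$. Note that $\bar cN=\beta\underline V/N=\sqrt{\beta r_0}$.

### A.1 Proof of Theorem 1

We use a standard change of measure based on Hölder's inequality, proved in Appendix B.1.

**Lemma 1.** *Under $\mathbb P_h$, let $Z$ have a law that does not depend on $h$. Given $Z$, let $n(Z)$ samples be drawn independently from $\mathcal N(\theta,e^hV(Z))$. Let $B$ be an event determined by $Z$ on which $n(Z)\le m$. For every event $F$, $q>1$ and $0<h<1/q$,*

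$$\mathbb P_h[F\cap B]\le\mathbb P_0[F]^{1-1/q}\,\mathbb P_0[B]^{1/q}\exp\Big(\frac{(q-1)mh^2}{4(1-qh)^2}\Big).$$

Put $\epsilon'=\epsilon/\sqrt{r_0}$. We must show that $\liminf(2R+M\epsilon')/\delta\ge\Psi(\alpha)$. Since $\Psi(\alpha)\le1$, we may restrict attention to those $N$ for which $2R\le\delta$.

**Step 1: Decomposing the regret.** Draw $v_1,\dots,v_M$ independently and uniformly from $[0,\sqrt\delta]$. Give seller $i$ the type $(\bar ce^{-v_i},\underline Ve^{v_i})$, so that every score equals $r_0$. Expectations now include this prior. Define

$$K_i=\frac{n_ie^{-v_i}}N,\qquad K=\sum_iK_i,\qquad U_i=\frac{w_i-c_in_i}{\sqrt{\beta r_0}}.$$

Then $c_in_i=\sqrt{\beta r_0}\,K_i$ and $\mathcal L/\sqrt{\beta r_0}=1/K+K+\sum_iU_i$. Hence

$$\mathbb E\frac{(K-1)^2}K+\sum_i\mathbb EU_i\le2R\le\delta.\tag{3}$$

The interim utility $u_i(v)=\mathbb E[U_i\mid v_i=v]$ is nonnegative. Thus (3) gives $\mathbb EK\le2+\delta$. The Cauchy–Schwarz and Markov inequalities give, for each fixed $\eta>0$,

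$$\mathbb E|K-1|\le\sqrt{\delta(2+\delta)},\qquad\mathbb P[K>1+\eta]\le\frac{(1+\eta)\delta}{\eta^2}.\tag{4}$$

**Step 2: The gain from a small lie.** Let $0<h\le\delta$, and let $F_i=\{w_i<\tilde c_in_i\}$. Write $\mathbb P_{i,h}$ for the law in which reports are drawn as above, but seller $i$'s samples have $e^h$ times the reported variance. Quantities are chosen before sampling, so their law does not depend on $h$. The risk bound gives $\mathbb P_{i,0}[F_i]\le\lambda$.

Let $v\le\sqrt\delta-\delta$. If type $v+h$ reports $v$, its normalized cost is $e^{-h}K_i$. Its normalized payment is at least $K_i$ outside $F_i$, and at least zero on $F_i$. Therefore

$$u_i(v+h)+\epsilon'\ge(1-e^{-h})\,\mathbb E[K_i\mid v_i=v]-\mathbb E_{i,h}[K_i\mathbf 1_{F_i}\mid v_i=v].$$

Integrate over these $v$ against the uniform density, and sum over $i$. Since $u_i\ge0$, the shifted integral of $u_i$ is at most $\mathbb EU_i$. The event $A=\{\max_iv_i\le\sqrt\delta-\delta\}$ has probability at least $1-M\sqrt\delta$, so (4) gives $\mathbb E[K\mathbf 1_A]\ge1-o(1)$. We obtain

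$$\sum_i\mathbb EU_i+M\epsilon'+\sum_i\mathbb E_{i,h}[K_i\mathbf 1_{F_i}]\ge(1-o(1))h.\tag{5}$$

**Step 3: Only large orders detect the lie.** Fix $t\in(0,1-\alpha]$ and $\eta\in(0,1)$, and put $h=(1-\eta)t\delta$. We apply Lemma 1 with $Z$ consisting of the reports, the buyer's randomness and the other sellers' data. On $\{K_i\le z\}$ we have $n_i\le ze^{\sqrt\delta}N$. For fixed $z$ and $q$, the exponent in the lemma is therefore

$$(1+o(1))(q-1)\,z\,(1-\eta)^2t^2L .$$

First take $B_1=\{K_i\le1+\eta\}$. Let $\rho=(1-\alpha)\sqrt{1-\eta}$ and $q=1/\rho$. Since $(1+\eta)(1-\eta)^2t^2<\rho^2$, for large $N$ we have

$$\mathbb P_{i,h}[F_i\cap B_1]\le e^{-(1-\rho)L+(q-1)\rho^2L}=e^{-(1-\rho)^2L}=o(\delta).$$

The last step uses $1-\rho>\alpha$ and (2).

Next take $B_2=\{1+\eta<K_i\le a(t)\}$, which has probability $O(\delta)$ by (4). With $q=1/(1-\eta)$, Lemma 1 and (2) give

$$\mathbb P_{i,h}[F_i\cap B_2]\le O(\delta)\Big(\frac\lambda\delta\Big)^{\eta}e^{(\eta(1-\eta)(1-\alpha^2)+o(1))L}=O(\delta)\,e^{-(\eta^2(1-\alpha^2)-o(1))L}=o(\delta).$$

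Since $K_i$ is bounded on $B_1\cup B_2$, it follows that

$$\mathbb E_{i,h}[K_i\mathbf 1_{F_i}]\le\mathbb E[K_i\mathbf 1\{K_i>a(t)\}]+o(\delta).$$

Substitute this into (5), let $N\to\infty$, and then let $\eta\downarrow0$. For every $t\in(0,1-\alpha]$,

$$\liminf\ \frac1\delta\Big(\sum_i\mathbb EU_i+M\epsilon'+\sum_i\mathbb E[K_i\mathbf 1\{K_i>a(t)\}]\Big)\ge t.\tag{6}$$

**Step 4: Averaging over the size of the lie.** On $(0,1-\alpha]$ the function $a$ decreases from infinity and is at least one. Hence there is a random variable $\tau\in(0,1-\alpha]$ with $\mathbb P[\tau\ge t]=(1-1/a(t))^2$ on this interval. It satisfies

$$\mathbb E\tau=\Psi(\alpha),\qquad\mathbb P[a(\tau)<z]\le(1-1/z)_+^2\quad\text{for all }z>0.$$

Average (6) over the law of $\tau$. The expression in parentheses is nonnegative, so Fatou's lemma gives

$$\liminf\ \frac1\delta\Big(\sum_i\mathbb EU_i+M\epsilon'+\mathbb E\sum_iK_i(1-1/K_i)_+^2\Big)\ge\Psi(\alpha),$$

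where terms with $K_i=0$ are zero. Because $K_i\le K$, the last sum is at most $K(1-1/K)^2=(K-1)^2/K$. By (3), the expression in parentheses is then at most $2R+M\epsilon'$. ∎

### A.2 Proof of Theorem 2

Put $C_0=2\sqrt{\bar s/\underline s}$. The next lemma reduces the problem to a condition on $G$. It is proved in Appendix B.2.

**Lemma 2.** *For $N\ge2$, Mechanism 1 uses only pairs with $N-1\le n\le C_0N$ and $1/(2C_0)\le\gamma\le1$. Suppose every scheme it uses satisfies $\varphi\ge2u\sqrt{\beta\bar s}$ and*

$$G(y)-G(1)\ge\gamma(y-1)\ \ \text{for }0<y\le\tfrac32,\qquad G(\tfrac32)-G(1)\ge1-\tfrac1H.\tag{7}$$

*Then payments are nonnegative, the mechanism is truthful, an honest seller loses money only upon rejection, and*

$$R\le\frac1{N^2}+\frac{\sup_{n,\gamma}\mathbb E[n/\nu]-1}{2(1-1/N)}+\frac{M\varphi}{2\sqrt{\beta\underline s}}.\tag{8}$$

A test on $k+1$ samples with threshold $\kappa$ fires with probability $g_{k,\kappa}(y)=\mathbb P[y\chi^2_k>k\kappa]$. Define

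$$I(z)=\frac{z-1-\log z}2,\qquad A_k=\frac{(k/2)^{k/2}e^{-k/2}}{\Gamma(k/2)}\sim\sqrt{\frac k{4\pi}}.$$

The following facts are proved in Appendix B.3.

**Lemma 3.** *Let $\kappa>1$, $g=g_{k,\kappa}$ and $y^\circ=\kappa k/(k+2)$.*

*(a) The function $g$ is increasing, convex on $(0,y^\circ]$, and concave on $[y^\circ,\infty)$. If $y^\circ\ge1$ and the inequality $g(y)-g(1)\ge g'(1)(y-1)$ holds at some $\bar y>1$, then it holds on $(0,\bar y]$.*

*(b) We have $g'(1)=A_ke^{-kI(\kappa)}$ and $g(1)\le2g'(1)/(k(\kappa-1))$.*

*(c) If $\kappa\to1$ and $k(\kappa-1)^2\to\infty$, then both $g(1)$ and $g'(1)/\sqrt k$ equal $\exp\big(-(1+o(1))k(\kappa-1)^2/4\big)$.*

*(d) For $y>\kappa$, we have $g(y)\ge1-2y^2/(k(y-\kappa)^2)$.*

Fix $J$ and $\eta$. The estimates below hold along any sequence of pairs $(n,\gamma)$ allowed by Lemma 2, and hence uniformly. For large $N$ we have $\mu\asymp\delta$ and $\mu\le3\delta/J$. The audit probabilities therefore sum to $O(\delta)$, every order satisfies $n/2\le\nu=O(N)$, and the condition on $\varphi$ holds.

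Write

$$G=G_{\rm rej}+2\mu g_*,\qquad G_{\rm rej}=\mu\sum_{j<J}g_j+g_{\rm reg}.$$

Here $g_j$ and $g_*$ are the firing probabilities of the test in audit $j$ and of the warning test. The function $g_{\rm reg}$ combines at most two functions $g_{k,\kappa_J}$ with $k\sim n$, with nonnegative weights summing to $1-(J-1)\mu$.

**Step 1: Seller risk.** By Lemma 3(c) and (2),

$$\mu g_j(1)=e^{-(\alpha^2+(1+\eta)^2(1-\alpha^2)+o(1))L},\qquad g_{\rm reg}(1)=e^{-((1+\eta(1-\alpha))^2+o(1))L}.$$

Both are $o(\lambda)$. Since $\nu\ge n/2$, an honest winner is rejected with probability at most $2G_{\rm rej}(1)=o(\lambda)$. The same part of the lemma gives $G_{\rm rej}'(1)=o(\lambda\sqrt N)=o(1)$.

**Step 2: The warning threshold.** With $k=\lfloor n/2\rfloor-1$, the equation $G'(1)=\gamma$ reads

$$2\mu A_ke^{-kI(\kappa_*)}=\gamma-G'_{\rm rej}(1).$$

The right side is at most one and is bounded away from zero, while $\mu A_k\asymp\sqrt L\to\infty$. So there is a unique solution $\kappa_*>1$, and it satisfies $kI(\kappa_*)=\frac12\log L+O(1)$. Thus $\kappa_*-1\asymp\sqrt{\log L/n}=o(\mu)$.

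Lemma 3(c) and (d) give $g_*(1)\to0$ and $g_*(1+\mu/2)\to1$. Since $\lambda=o(\mu)$, we also have $G(1)=o(\mu)$.

**Step 3: Condition (7).** We consider four ranges of $y$, recalling that $\gamma\le1$.

*Range $0<y\le1+\mu/2$.* Every rejection threshold is at least $1+3\mu/4$, and $1/n=o(\mu)$. By Lemma 3(a), $G_{\rm rej}$ is convex on this range. For the warning test, $y^\circ\ge1$ and $g_*'(1)\mu/2\le1/4$. Step 2 then shows that Lemma 3(a) applies with $\bar y=1+\mu/2$. Both parts of $G$ thus lie above their tangents at $1$, and the slopes of these tangents sum to $\gamma$.

*Range $1+\mu/2\le y\le1+J\mu$.* Choose $j\in\{0,\dots,J-1\}$ with $j\mu\le y-1\le(j+1)\mu$. For $1\le\ell\le j$ we have $1+\ell\mu-\kappa_\ell=\eta t_\ell\delta_n$, so $g_\ell(y)\to1$ by Lemma 3(d). Including the warning test,

$$G(y)-G(1)\ge(j+2-o(1))\mu\ge y-1.$$

*Range $1+J\mu\le y\le1+2\delta_n$.* We have $\kappa_J-(1+J\mu)=\alpha'\delta_n$, where $\alpha'=\alpha-\eta(1-\alpha)$. If $\alpha=0$, then $\alpha'<0$ and Lemma 3(d) gives $g_{\rm reg}(1+J\mu)\to1$. If $\alpha>0$, then $0<\alpha'<\alpha$. In that case the identity $g_{k,\kappa}(y)=g_{k,\kappa/y}(1)$ and Lemma 3(c) give

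$$g_{\rm reg}(1+J\mu)=e^{-(\alpha'^2+o(1))L}.$$

In both cases $g_{\rm reg}(1+J\mu)/\delta_n\to\infty$. Hence $G(y)-G(1)\ge2\delta_n\ge y-1$.

*Range $y\ge1+2\delta_n$.* Since $\kappa_J\le1+\frac32\delta_n$, Lemma 3(d) and monotonicity give $G(y)-G(1)\ge1-o(1)$. This completes both inequalities in (7).

**Step 4: Regret.** Because $\mathbb E\nu=n$,

$$\mathbb E\frac n\nu-1=\mathbb E\Big[\frac\nu n\Big(1-\frac n\nu\Big)^2\Big]=\mu\sum_{j<J}\Big(1-\frac1{a(t_j)}\Big)^2+o(\delta)\le(1+2\eta)\Psi(\alpha)\,\delta+o(\delta).$$

The regular order contributes only $O(\delta^2)$. The inequality bounds a right-endpoint Riemann sum of a decreasing function by its integral. Now (8) gives

$$R\le\Big((1+2\eta)\Psi(\alpha)+\frac{12M\sqrt{\bar s/\underline s}}J+o(1)\Big)\sqrt{\frac LN}.$$

Taking $\eta$ small and $J$ large proves the upper bound. Theorem 1 with $\epsilon=0$ then gives the formula for $R^*(\lambda)$. ∎

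### A.3 Proof of Theorem 3

**The price-only auction.** The winner's unit price and quantity depend only on the other bids, so the usual second-price argument gives truthfulness. The price always covers the cost. The loss is at most $2\sqrt{\beta c_{(2)}\bar V}+c_{(2)}$, and $s_{(2)}\ge c_{(2)}\underline V$. This proves (1).

**Part (a).** Use Mechanism 1 with $\nu=n$ and $u=\varphi=0$. Put $k=n-1$ and choose the rejection threshold $\kappa>1$ so that $A_ke^{-kI(\kappa)}=\gamma$. Then $\kappa-1\sim\sqrt{2\log n/n}$. By Lemma 3(b), for large $N$,

$$G(1)\le(1+o(1))\sqrt{\frac2{n\log n}}\le\frac2{\sqrt{N\log N}}.$$

Lemma 3(d) gives $G(3/2)\to1$. Lemma 3(a) with $\bar y=3/2$ then gives (7), and Lemma 2 proves the claim.

**Part (b).** By (1), only the lower bound remains. Replacing $\lambda$ by $\max\{\lambda,1/N\}$, we may assume that $\lambda\ge1/N$. Consider a truthful plain auction with seller risk at most $\lambda$ and $1+R\le\sqrt H$.

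When all sellers report $(\bar c,\underline V)$, one of them wins, say seller 1. Hold the other types fixed. Since $M\ge3$, we have $s_{(2)}=r_0$ whatever seller 1's type is. Whenever seller 1 wins, finiteness of the loss and the participation constraint give $n_1\ge1$ and

$$\underline c\,n_1\le\mathbb E\mathcal L\le2\sqrt H\,\bar cN.$$

Thus $n_1=O(N)$.

Fix $\sigma\in(0,1)$ with $\bar cH^{-\sigma}\ge\underline c$. Put $Q=\lceil\sqrt{N\log N}\rceil$ and $h=(\log H)/Q$. Consider the types

$$(c^{(j)},V^{(j)})=(\bar ce^{-\sigma jh},\ \underline Ve^{jh}),\qquad j=0,\dots,Q.$$

We show by induction that seller 1 wins with each of them. Type $0$ wins. Suppose type $j$ wins an order of size $n_1$, and let $F=\{w_1<c^{(j)}n_1\}$.

Apply Lemma 1 with $B$ the whole space and $q=\log N$. We have $qh\to0$, $qn_1h^2=O(1)$ and $\lambda^{-1/q}\le e$. Hence $\mathbb P_h[F]=O(\lambda)=o(h)$, uniformly in $j$. By reporting type $j$, type $j+1$ earns at least

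$$c^{(j)}n_1\big(1-\mathbb P_h[F]-e^{-\sigma h}\big),$$

which is positive for large $N$. Its truthful utility must then be positive, so it wins.

In particular, $(\bar cH^{-\sigma},\bar V)$ wins. At that profile, participation implies

$$\mathbb E\mathcal L\ge\frac{\beta\bar V}{n_1}+\bar cH^{-\sigma}n_1\ge2\sqrt{\beta r_0H^{1-\sigma}}.$$

Hence $1+R\ge H^{(1-\sigma)/2}$ for all large $N$. Letting $\sigma\downarrow0$ completes the proof. ∎

### A.4 Proof of Proposition 4

The upper bound is (1). For the lower bound, take a truthful mechanism with zero seller risk and $1+R\le\sqrt H$. Put $\eta=M^{-1/2}$ and $H'=(1-\eta)H\ge1$. Call $(\bar c,\underline V)$ the *precise* type and $((1-\eta)\bar c,\bar V)$ the *noisy* type.

Let $\mathbb E_S$ refer to the profile in which the sellers in $S$ are precise and the rest are noisy. Put $K_i=n_i\underline V/(NV_i)$ and $K=\sum_iK_i$.

At the profile $S=\{j\}$, the total expected payment is at most $2H\sqrt{\beta r_0}$. Suppose a noisy seller $i$ claims to be precise. Zero risk and the mutual absolute continuity of Gaussian laws imply that $w_i\ge\bar cn_i$ almost surely. Seller $i$'s truthful utility is therefore at least $\eta\sqrt{\beta r_0}\,\mathbb E_{\{i,j\}}K_i$.

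Summing over $i\ne j$, and then over $j$, gives

$$\eta\sum_{\{i,j\}}\mathbb E_{\{i,j\}}[K_i+K_j]\le2HM.$$

Some pair thus has $\mathbb E_{\{i,j\}}[K_i+K_j]\le4H/(\eta(M-1))$. At its profile $s_{(2)}=r_0$, and expected payments cover expected costs. Hence

$$2(1+R)\ge\mathbb E_{\{i,j\}}\Big[\frac1K+H'(K-K_i-K_j)\Big]\ge2\sqrt{H'}-\frac{4H^2}{\eta(M-1)}.$$

Since $\sqrt{H'}\ge(1-\eta)\sqrt H$ and $M-1\ge2M/3$, we conclude that $1+R\ge\sqrt H-4H^2/\sqrt M$. ∎

## B Technical Details

### B.1 Proof of Lemma 1

Let $\Lambda=d\mathbb P_h/d\mathbb P_0$ and $p=1-e^{-h}\le h$. A Gaussian integral gives $\mathbb E_0[\Lambda^q\mid Z]=e^{n(Z)\psi}$, where

$$\psi=\frac{q\log(1-p)-\log(1-qp)}2=\sum_{\ell\ge2}\frac{(q^\ell-q)p^\ell}{2\ell}.$$

Since $q^\ell-q\le q(q-1)(\ell-1)q^{\ell-2}$,

$$0\le\psi\le\frac{q(q-1)p^2}4\sum_{\ell\ge2}(\ell-1)(qp)^{\ell-2}\le\frac{q(q-1)h^2}{4(1-qh)^2}.$$

Hölder's inequality gives $\mathbb P_h[F\cap B]\le\mathbb P_0[F]^{1-1/q}\big(\mathbb E_0[\Lambda^q\mathbf 1_B]\big)^{1/q}$, and the claim follows. ∎

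### B.2 Proof of Lemma 2

**Ranges.** We have $N\le n^*\le C_0N/2$, which gives the range of $n$. Put

$$z=\frac x{x_r}=\frac n{n^*}\sqrt{\frac r{\tilde c\tilde V}}\in\Big[1-\frac1N,\ C_0\Big].$$

Then $\gamma=1$ if $z\le1$, and $\gamma=1/(2z-1)$ otherwise. This gives the range of $\gamma$.

**Truthfulness.** The tariff $T_r$ is concave and continuously differentiable, with $T_r(0)=0$ and $T_r(x)\le rx$. The function $y\mapsto T_r(x/y)$ equals $\sqrt{\beta r}\,(2-y/z)$ for $y\le z$, and $\sqrt{\beta r}\,z/y$ for $y\ge z$. It is therefore convex. These properties give

$$T_r(x/y)\ge T_r(x)\big(1-\gamma(y-1)\big)\ \ \text{for }y>0,\qquad T_r(x/y)\ge T_r(x)/H\ \ \text{for }1\le y\le H.$$

Together with (7) and the monotonicity of $G$, they imply

$$T_r(x)\big(1+G(1)-G(y)\big)\le T_r(x/y)\quad\text{for }0<y\le H,\tag{9}$$

with equality at $y=1$.

Fix a seller of type $(c,V)$, and let $r$ be the lowest competing reported score. Put

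$$\Pi=\max_{m\in\{0,1,2,\dots\}}\big(T_r(m/V)-cm\big)\ge0.$$

By (9) with $y=V/\tilde V$, every winning report earns at most $\varphi+\Pi$. Every losing report earns $\varphi$.

If the true report wins, then $cV\le r$, so $n^*/V\ge x_r$ and $T_r'(n^*/V)=cV$. Thus $n^*$ maximizes the concave objective over the nonnegative reals, and $n$ attains $\Pi$. If the true report loses, then $cV\ge r$ and $\Pi=0$. In both cases the true report earns $\varphi+\Pi$.

**Payments and risk.** Since $T_r\le2\sqrt{\beta\bar s}$, the fee covers the warning deduction. The winner is therefore paid at least

$$T_r(x)\,\frac\nu n\,\mathbf 1\{\text{no rejection}\}\ge0.$$

An honest winner has $T_r(x)\ge cn$, so the payment covers the cost $c\nu$ unless there is a rejection.

**Regret.** Under truthful reports $r=s_{(2)}$, and

$$\mathbb E\mathcal L=\Big(\frac\beta x+T_r(x)\Big)+\frac{\sqrt{\beta r}}z\Big(\mathbb E\frac n\nu-1\Big)+M\varphi.$$

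The first term equals $\sqrt{\beta r}\,\big(2+(1-z)_+^2/z\big)$, which is at most $2\sqrt{\beta r}\,(1+N^{-2})$. Dividing by $2\sqrt{\beta r}$ gives (8). ∎

### B.3 Proof of Lemma 3

The density of $\chi^2_k/k$ is $A_kz^{-1}e^{-kI(z)}$. Hence

$$g'(y)=y^{-1}A_ke^{-kI(\kappa/y)}\ \propto\ y^{-k/2-1}e^{-k\kappa/(2y)}.$$

This function increases up to $y^\circ$ and decreases afterwards, which proves the first statement in (a). If $y^\circ\ge1$, the difference between $g$ and its tangent at $1$ is nonnegative on $(0,y^\circ]$. When $\bar y>y^\circ$, this difference is also concave on $[y^\circ,\bar y]$ and nonnegative at both ends. This proves the rest of (a).

For $z\ge\kappa$ we have $1/z=2I'(z)/(z-1)\le2I'(z)/(\kappa-1)$. Integrating the density over $[\kappa,\infty)$ gives (b).

For (c), note that $I(z)\sim(z-1)^2/4$ as $z\to1$. Part (b) gives the claim for $g'(1)$ and the upper bound on $g(1)$. Integrating the density over $[\kappa,\kappa+k^{-1/2}]$ gives the matching lower bound.

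Part (d) is Chebyshev's inequality, since $\chi^2_k/k$ has mean $1$ and variance $2/k$. ∎
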